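# The Value of Clean Network Data for Localizing Planted Pseudo-cliques in Random Dot Product Graphs: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a pseudo-clique is planted in a random dot product graph with unknown latent positions, and that $m\ge0$ independent clean graphs with the same positions are also observed. We find the threshold for localizing the pseudo-clique, including its constant, as a function of $m$ and of the latent distribution. It is the critical value of an explicit nonlinear integral operator. Above it, an $n^{2+o(1)}$ time algorithm recovers the pseudo-clique exactly. Below it, low-degree polynomials do asymptotically no better than a constant guess, although exhaustive search succeeds with no clean data. In the homogeneous case the threshold moves from the spectral value $1$ at $m=0$ to the message passing value $1/e$ as $m\to\infty$. In general, the first clean graph can reduce the threshold size by an arbitrarily large factor, while all later ones together reduce it by a factor of at most $\sqrt2$.

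## 1 Introduction

A group of vertices in a network is unusually dense only relative to a background, and in applications that background must be estimated. Sometimes the analyst has a single graph. Sometimes there are also earlier snapshots or replicates that do not contain the anomaly. The Random Dot Product Graph (RDPG) [2, 3] is a natural model in which to ask how much these extra observations help.

Qi and Lyzinski [1] plant a pseudo-clique in an RDPG by appending a coordinate to the latent positions. They show that the adjacency spectral embedding (ASE) and the graph encoder embedding can be almost unaffected by pseudo-cliques much larger than $\sqrt n$. They also show that comparison with a clean graph localizes pseudo-cliques whose size exceeds $\sqrt n$ by a logarithmic factor. Their results concern two particular embeddings. They leave open whether clean data changes the difficulty of the problem itself, and by how much.

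Here we answer this question for every number $m$ of clean graphs, in dense and polynomially sparse RDPGs of any fixed dimension. We define a threshold $\lambda_m(F)$, reach it with an efficient algorithm (Theorem 1), and prove a matching low-degree lower bound (Theorem 2). At this scale the benefit of clean data is purely computational (Theorem 3), and every additional clean graph strictly lowers the threshold (Theorem 4).

The closest earlier work assumes a known background. In Erdős–Rényi graphs, spectral methods find cliques of order $\sqrt n$ [4], and message passing reaches $\sqrt{n/e}$ [5]; see [6] for larger submatrices and [9] for recent tradeoffs with running time. Sohn and Wein [8], building on [7], proved that the constant $1/e$ is sharp for low-degree estimation. Spectral thresholds under a known inhomogeneous noise profile are studied in [10–13], and side information about vertex labels in [14, 15]. Bogerd et al. [16] allow an unknown rank-one background, but study statistical detection. We know of no earlier sharp computational threshold for an unknown RDPG background.

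Our proofs borrow several ideas. The algorithm combines the exponential nonlinearity and final voting of [5, 6] with efficient scores from semiparametric statistics [17] and a variant of the spectral matrix of [10]. Its messages avoid previously visited blocks of vertices, in the spirit of color coding [18, 9]. The lower bound extends the dual certificate of [8] to a least favorable displacement of the latent positions.

**Notation:** We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{2\to\infty}$ for the largest row norm, and $W_1$ for the Wasserstein distance. An event holds w.h.p. if its probability tends to one. Constants $c,C>0$ do not depend on $n$ and may change between lines.

## 2 Pseudo-clique localization in RDPGs

**Definition 1** (RDPG [2]). Let the rows $X_i$ of $\mathbf X$ have inner products in $[0,1]$. We write $A\sim\mathrm{RDPG}(\mathbf X)$ if $A$ is symmetric with zero diagonal and its entries $A_{ij}$, $i<j$, are independent Bernoulli$(X_i^\top X_j)$ variables.

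**Definition 2** (Pseudo-clique with $m$ clean graphs). Let $\mathbf X\in\mathbb R^{n\times d}$ and $\nu,\theta\in(0,1]$. Independently of $\mathbf X$, draw $z_1,\dots,z_n$ i.i.d. Bernoulli$(\rho)$. Put $\mathcal C=\{i:z_i=1\}$ and $V_i=z_i\sqrt{\theta(1-\nu|X_i|^2)}$. We observe the conditionally independent graphs
$$A^0\sim\mathrm{RDPG}([\sqrt\nu\,\mathbf X\mid V]),\qquad A^1,\dots,A^m\sim\mathrm{RDPG}(\sqrt\nu\,\mathbf X).$$

The case $\theta=1$ is the construction of [1] on a random vertex set. Smaller $\theta$ gives fainter pseudo-cliques. The expected size, the degree scale and the signal-to-noise ratio are
$$\alpha=n\rho,\qquad N=n\nu,\qquad \lambda=\theta^2\alpha^2/N .$$

**Assumption 1.** The quantities $d$, $m$, $\lambda>0$ and a probability measure $F$ on $\mathbb R^d$ are fixed as $n\to\infty$, and:

i. $F$ has compact support $\mathcal X$, the matrix $\int xx^\top dF$ is invertible, and $|x|<1$ and $x^\top y>0$ for all $x,y\in\mathcal X$;

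ii. $\nu\to\nu_\infty\in[0,1]$, and $N\ge n^\gamma$ and $\rho\le n^{-\gamma}$ for some $\gamma>0$.

A sequence $(\mathbf X_n)$ has *profile* $F$ if the empirical distribution of its rows converges weakly to $F$ and $\max_i\operatorname{dist}(X_i,\mathcal X)\to0$.

To define the threshold, put
$$v(x)=\sqrt{1-\nu_\infty|x|^2},\qquad \sigma^2(x,y)=x^\top y\,(1-\nu_\infty x^\top y),\qquad K(x,y)=\frac{v(x)^2v(y)^2}{\sigma^2(x,y)} .$$
We also write $K$ for the operator $Kg(x)=\int K(x,y)g(y)\,dF(y)$ on $L^2(F)$. Next put
$$J(x)=\int\frac{yy^\top}{\sigma^2(x,y)}dF(y),\qquad b(x)=J(x)^{-1}\!\int\frac{v(x)v(y)\,y}{\sigma^2(x,y)}dF(y),\qquad q(x)=b(x)^\top J(x)b(x).$$
Here $J(x)$ is the Fisher information for the position of a vertex at $x$. Moving that vertex in the direction $b(x)$ best imitates its joining $\mathcal C$.

**Definition 3** (Threshold). For $m\in\{0,1,\dots,\infty\}$, let
$$\mathcal T_ms=Ke^{s}-\frac{q}{m+1},\qquad \lambda_m(F)=\sup_{s}\ \min_{x\in\mathcal X}\frac{s(x)}{\mathcal T_ms(x)},$$
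where $s$ ranges over strictly positive continuous functions on $\mathcal X$.

For finite $m$, let $\beta(x,y)=b(x)^\top y/(m+1)$. Expanding the squares shows that $\mathcal T_ms=K(e^s-1)+h_m$, where
$$h_m(x):=K1(x)-\frac{q(x)}{m+1}=\int\frac{\big(v(x)v(y)-\beta(x,y)\big)^2+m\,\beta(x,y)^2}{\sigma^2(x,y)}\,dF(y)\ge0. \tag{1}$$
The function $h_m$ measures the evidence in a vertex's own edges that survives the estimation of its position.

### 2.1 Localization above the threshold

**Theorem 1.** *Let Assumption 1 hold with $\lambda>\lambda_m(F)$. There is a randomized algorithm with running time $n^{2+o(1)}$ that, for every sequence $(\mathbf X_n)$ with profile $F$, outputs exactly $\mathcal C$ w.h.p.*

The algorithm receives the graphs, the scalars $d,\nu,\theta,\rho$, and finitely many tuning constants depending on $(F,\lambda,m)$. It does not receive the latent positions. Estimating these by ASE produces errors of the same order as the signal, and the messages are designed so that these errors cancel. The proof is in Appendix 5.1.

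### 2.2 Localization below the threshold

The converse holds under either of the following priors on $\mathbf X$.

(a) $F$ is absolutely continuous, and the $X_i$ are i.i.d. from $F$.

(b) $F$ is arbitrary, $(\mathbf X_n^*)$ has profile $F$, and the $X_i$ are independent and uniform on the balls of radius $t_n$ about $X_i^*$, where $N^{-1/2}\ll t_n\ll1$.

In both cases $\mathbf X$ has profile $F$ almost surely, so Theorem 1 applies to the same distributions.

**Theorem 2.** *Let Assumption 1 hold with $\lambda<\lambda_m(F)$, and draw $\mathbf X$ from (a) or (b). There are $c,C>0$ such that, for large $n$, every polynomial $f$ of degree at most $c\alpha^2/n$ in the entries of $A^0,\dots,A^m$ satisfies*
$$(\mathbb E\,z_1f)^2\le C\rho^2\,\mathbb Ef^2,\qquad\text{and hence}\qquad \mathbb E(f-z_1)^2\ge\rho-C\rho^2 .$$

The constant estimator has error $\rho-\rho^2$, so these polynomials gain asymptotically nothing. The obstruction is not a lack of information.

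**Theorem 3.** *Let Assumption 1 hold with any $\lambda>0$ and $m=0$. An exhaustive search recovers $\mathcal C$ exactly w.h.p. for every sequence with profile $F$.*

These results are proven in Appendices 5.2 and 5.3.

**Remark 1.** Theorem 2 is an unconditional statement about polynomials. When $\alpha\gg\sqrt{n\log n}$ it covers superlogarithmic degrees. This is the standard evidence of computational hardness [7, 8], but it is not a proof of hardness for all efficient algorithms. Some restriction on $\alpha$ is necessary, since true cliques of size $c\sqrt n$ in $G(n,1/2)$ can be found in polynomial time for every $c>0$ [4, 9].

**Remark 2.** If $\mathbf X$ is known, the proofs apply with $x_i=X_i$ and $b=0$, and give Theorems 1 and 2 with threshold $\lambda_\infty(F)$. For a point mass $F$, this recovers the planted dense subgraph lower bound of [8] in our parameter range, together with a matching efficient algorithm.

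### 2.3 The value of a clean graph

**Theorem 4.** *For every $F$ as in Assumption 1:*

*i. $1/\|K\|\ge\lambda_0>\lambda_1>\dots>\lambda_\infty>0$. Moreover, $\lambda_0=1/\|K\|$ if and only if $v$ agrees on $\mathcal X$ with a linear function.*

*ii. $\lambda_m\le(1+1/m)\lambda_\infty$ for $m\ge1$.*

*In contrast, $\lambda_0/\lambda_1$ is unbounded as $F$ ranges over two-block stochastic blockmodels.*

The proof is in Appendix 5.4. The threshold size is $\sqrt{\lambda_mN}/\theta$. Thus one clean graph always brings it within a factor $\sqrt2$ of its value under known positions.

## 3 Examples

**Homogeneous backgrounds.** Take $d=1$, $\nu=1$ and $F=\delta_{\sqrt p}$. Then $q=K=(1-p)/p$, and
$$K\lambda_m=\sup_{s>0}\frac{s}{e^s-1/(m+1)} .$$
This is the root in $(0,1]$ of $x\,e^{1-x/(m+1)}=1$. Its values, to three decimals, are as follows.

| clean graphs $m$ | 0 | 1 | 2 | $\infty$ |
|---|---|---|---|---|
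| $K\lambda_m$ | 1 | 0.464 | 0.424 | 0.368 |
| threshold for $\theta\alpha/\sqrt n$ at $p=1/2$ | 1 | 0.681 | 0.651 | 0.607 |

Under prior (b), all background edge probabilities are $p+o(1)$. Even this vanishing uncertainty removes the whole advantage of message passing over the spectral threshold. Clean graphs restore it gradually.

**Stochastic blockmodels.** If $F$ has $d$ linearly independent atoms, then $v$ is linear on $\mathcal X$ and $q=K1$. Hence $\mathcal T_ms=K\big(e^s-\frac1{m+1}\big)$ and $\lambda_0=1/\|K\|$. With no clean data, the spectral step of Appendix 5.1.3 followed by voting attains the threshold.

**Continuous positions.** If $F$ is absolutely continuous, then $v$ is not linear on $\mathcal X$. Therefore $\lambda_0<1/\|K\|$, and message passing succeeds below $1/\|K\|$ from a single graph.

## 4 Conclusion

Clean graphs enter the localization threshold through the single term $q/(m+1)$, which is the part of the signal that can be mistaken for a change of latent position. Our results do not cover growing dimension, or distributions for which $x^\top y$ can vanish, such as the Dirichlet designs simulated in [1]. It is also open whether a trained graph auto-encoder can reach $\lambda_m(F)$.

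## 5 Appendix

Fix a compact neighborhood $\mathcal X'$ of $\mathcal X$ on which $|x|<1$ and $x^\top y>0$ still hold. The formulas of Section 2 define smooth functions there, and $v,\sigma,K$ are bounded away from zero. Note that $\theta\alpha=\sqrt{\lambda N}$, so $\alpha\ge n^c$.

Besides the scalar and matrix Bernstein inequalities, we use two known results.

**Fact A** ([20, Chapters 3–4]). A sum of independent centered variables, each bounded by $B$, is within $W_1$ distance $CB$ of the centered Gaussian with the same variance.

**Fact B** ([12, Theorems 2.2 and 2.4 and Eq. (1.6)], using [21, 22]). Let $\mathbf W$ be symmetric of order at most $n$, with zero diagonal. Suppose its entries above the diagonal are independent, centered and bounded by $n^{-c}$, and $\max_i\sum_j\mathbb E\mathbf W_{ij}^2=O(1)$. Then for any deterministic symmetric $\mathbf D$, w.h.p.
$$\lambda_{\max}(\mathbf D+\mathbf W)=\inf_{\mathbf Z\succ0}\lambda_{\max}\big(\mathbf D+\mathbf Z^{-1}+\mathbb E\,\mathbf{WZW}\big)+o(1).$$

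### 5.1 Proof of Theorem 1

Choose $\epsilon$ with $1/\epsilon$ an integer and $\lambda':=(1-3\epsilon)\lambda>\lambda_m$. Split $[n]$ at random into $1/\epsilon$ parts of equal size, up to rounding. Call three of the parts $R,Q,I$, and call the union of the others $M$. Split $M$ into $L=\lceil e^{\sqrt{\log n}}\rceil$ equal blocks.

W.h.p., a fraction $(1+o(1))\rho$ of each part and each block lies in $\mathcal C$, and the empirical distributions of the $X_i$ on $R$ and on $M$ are within $o(1)$ of $F$. We will classify every vertex of $I$ correctly w.h.p. Repeating with each part in the role of $I$ then proves the theorem.

#### 5.1.1 A pilot embedding

Let $\widehat{\mathbf U},\widehat{\mathbf S}$ hold the $d$ leading eigenvectors and eigenvalues of $A^0_{RR}$. For $i\notin R$, form the out-of-sample ASE [19]
$$x_i=\nu^{-1/2}\,\widehat{\mathbf S}^{-1/2}\widehat{\mathbf U}^\top A^0_{R,i}.$$

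**Lemma 1.** *W.h.p., after a common orthogonal transformation of the $x_i$, the errors $\xi_i=\sqrt N(X_i-x_i)$ satisfy $\max_{i\notin R}|\xi_i|\le\log n$. Moreover, simultaneously for all 1-Lipschitz $g:\mathcal X'\to[-1,1]$,*
$$\Big|\frac1n\sum_{j\in M}g(x_j)\xi_j\Big|+\Big|\frac1n\sum_{j\in M}g(x_j)\Big(\frac{z_j}\rho-1\Big)\Big|\le n^{-c}. \tag{2}$$

*Proof.* The matrix $\mathbf P=\nu\mathbf X_R\mathbf X_R^\top$ has $d$ nonzero eigenvalues, each $\Theta(N)$. Its eigenvector matrix satisfies $\|\mathbf U\|_{2\to\infty}=O(n^{-1/2})$. The matrix $\mathbf E=A^0_{RR}-\mathbf P$ is the sum of a centered matrix, $V_RV_R^\top$, and a bounded diagonal. By the Bernstein and Hoeffding inequalities, w.h.p. its absolute row sums are $O(N)$ and
$$\|\mathbf E\|=O(\sqrt{N\log n}),\qquad \|\mathbf U^\top\mathbf E\mathbf U\|=O(\log n+\rho\sqrt N).$$
In particular, the diagonal entries of $\widehat{\mathbf S}$ are $\Theta(N)$. Iterating the eigenvector equation gives
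$$\widehat{\mathbf U}=\sum_{r=0}^{k-1}\mathbf E^r\mathbf P\widehat{\mathbf U}\widehat{\mathbf S}^{-r-1}+\mathbf E^k\widehat{\mathbf U}\widehat{\mathbf S}^{-k}.$$
Take $k$ to be a large constant and use $\|\mathbf P\widehat{\mathbf U}\|_{2\to\infty}\le\nu\sqrt n$. This gives $\|\widehat{\mathbf U}\|_{2\to\infty}=O(n^{-1/2})$. Taking $k=1$ gives $\|(\mathbf I-\mathbf{UU}^\top)\widehat{\mathbf U}\|=O(\sqrt{\log n/N})$, so $\|\widehat{\mathbf U}^\top\mathbf E\widehat{\mathbf U}\|=O(\log n+\rho\sqrt N)$.

The matrix $\mathbf G=\sqrt\nu\,\widehat{\mathbf S}^{-1/2}\widehat{\mathbf U}^\top\mathbf X_R$ satisfies
$$\mathbf{GG}^\top=\mathbf I-\widehat{\mathbf S}^{-1/2}\widehat{\mathbf U}^\top\mathbf E\widehat{\mathbf U}\widehat{\mathbf S}^{-1/2}.$$
It is therefore within $n^{-c}N^{-1/2}$ of an orthogonal matrix, whose inverse we apply to the $x_i$.

Given $z$ and $A^0_{RR}$, the untransformed $x_i$ are independent with means $\mathbf GX_i+O(z_i\theta\alpha/N)$. Thus $\xi_i=\xi_i'+O(z_i+n^{-c})$, where the $\xi_i'$ are independent and centered. Each $\xi'_i$ has bounded variance and is a sum of independent terms of size $O(N^{-1/2})$. Bernstein's inequality gives the bound on $\max|\xi_i|$.

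For (2), group the $X_j$ into $O(w^{-d})$ cubes of side $w$. Replacing $g$ by a constant on each cube costs $O((w+n^{-c})\log n)$. Within a cube, $n^{-1}\sum\xi'_j$ and $n^{-1}\sum(z_j/\rho-1)$ have expected norm $O(\alpha^{-1/2})$. Take $w$ to be a small negative power of $n$ and apply Markov's inequality. ∎

All later steps are invariant under a common orthogonal transformation, so we analyze them with the transformed $x_i$. From now on we condition on the partition, on $z$, and on the edges meeting $R$, and we assume the events above. The remaining edges are independent.

Let $\widehat F=n^{-1}\sum_{j\in M}\delta_{x_j}$. A hat on an object of Section 2 means that it is computed with $(\widehat F,\nu)$ in place of $(F,\nu_\infty)$. These functions are bounded and Lipschitz on $\mathcal X'$, uniformly in $n$. Put $v_i=\hat v(x_i)$, $\sigma_{ij}=\hat\sigma(x_i,x_j)$ and $\beta_{ij}=\hat\beta(x_i,x_j)$. For distinct $i,j\notin R$, put
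$$Y^l_{ij}=(A^l_{ij}-\nu x_i^\top x_j)/\sqrt N.$$
Then $|Y^l_{ij}|\le N^{-1/2}$. With $\pi_{ij}=1/n+z_iz_j/\alpha$,
$$\begin{aligned}
\mathbb EY^l_{ij}&=\mathbb 1_{l=0}\frac{\sqrt\lambda\,v_iv_jz_iz_j}{\alpha}+\frac{\xi_i^\top x_j+\xi_j^\top x_i}{n}+O(n^{-c}\pi_{ij}),\\
\operatorname{Var}Y^l_{ij}&=\frac{\sigma_{ij}^2}n+O(n^{-c}\pi_{ij}).
\end{aligned}\tag{3}$$

#### 5.1.2 Message passing

For $S\subset[L]$, let $M_S$ be the union of the blocks with index outside $S$. Let $\mathcal G_S$ be generated by the edges inside $M_S$ in all $m+1$ graphs. For $i\in M$, write $S+i$ for $S$ together with the index of the block of $i$. For $i\in Q$, put $S+i=S$.

Let $\hat s_0=0$ and $\hat s_{t+1}=\lambda\widehat{\mathcal T}_m\hat s_t$. For $i\in M\cup Q$, define $u^0_{i,S}=0$ and
$$\begin{aligned}
\phi^t_{j,S}&=\min\big\{\exp\big(u^t_{j,S}-\hat s_t(x_j)/2\big),\ \log n\big\},\\
u^{t+1}_{i,S}&=\sum_{j\in M_{S+i}}\frac{\sqrt\lambda}{\sigma_{ij}^2}\Big(v_iv_j\,\phi^t_{j,S+i}\,Y^0_{ij}-\beta_{ij}\sum_{l=0}^mY^l_{ij}\Big).
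\end{aligned}\tag{4}$$
By induction, $u^t_{i,S}$ depends only on $\mathcal G_{S+i}$ and the edges from $i$ to $M_{S+i}$. In particular, the coefficients in (4) are $\mathcal G_{S+i}$-measurable. For fixed $T$, computing all $u^T_{i,\emptyset}$ takes time $O(L^Tn^2)=n^{2+o(1)}$.

Call a quantity *negligible* if it is $O(\log^{-k}n)$ for every $k$.

**Lemma 2.** *Fix $t$ and a bound on $|S|$. The following are negligible, uniformly in $i$ and $S$:*

*i. $\|u^t_{i,S}-u^t_{i,S^+}\|_{L^2}$, where $S^+$ is $S$ with any one index added;*

*ii. $\mathbb E\,W_1\big(\mathrm{Law}(u^t_{i,S}\mid\mathcal G_{S+i}),\ \mathcal N(z_i\hat s_t(x_i),\hat s_t(x_i))\big)$.*

*Proof.* Both quantities vanish at $t=0$. Assume the lemma at $t$. Put $\pi_j=1/n+z_j/\alpha$. These weights sum to $O(1)$ overall and to $O(1/L)$ on each block.

*Part i.* If the coefficients $c_j$ are independent of the edges at $i$, then (3) gives
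$$\Big\|\sum_jc_jY^l_{ij}\Big\|_{L^2}\le C\log n\,\Big(\sum_j\pi_j\,\mathbb Ec_j^2\Big)^{1/2}.$$
In $u^{t+1}_{i,S}-u^{t+1}_{i,S^+}$, the coefficients are $O(\log n)$ on the added block. Elsewhere they are at most $C\log n\,|u^t_{j,S+i}-u^t_{j,S^++i}|$. This proves part i at $t+1$.

*A law of large numbers.* Put $S'=S+i$ and $\phi_j=\phi^t_{j,S'}$. Let $D_j$ be either $\phi_j$ or $\phi_j^2$, minus its expectation under the Gaussian law in part ii. As a function of $u^t_{j,S'}$, it is bounded and Lipschitz with constants $O(\log^2n)$.

Take $j,j'\in M_{S'}$ in different blocks. By part i, at negligible cost in $\mathbb ED_jD_{j'}$ we may replace $u^t_{j,S'}$ and $u^t_{j',S'}$ by $u^t_{j,S'+j'}$ and $u^t_{j',S'+j}$. These two variables are conditionally independent given $\mathcal G_{S'+j+j'}$. By part ii, $\mathbb ED_jD_{j'}$ is therefore negligible. Pairs in a common block have total weight $\sum\pi_j\pi_{j'}=O(1/L)$. Hence $\sum_jc_jD_j$ is negligible in $L^2$ for any deterministic $c_j=O(\pi_j\log n)$.

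The truncation in (4) changes the Gaussian expectations by $O(e^{-c(\log\log n)^2})$. So in such sums we may replace $\phi_j$ by $e^{z_j\hat s_t(x_j)}$. When $z_j=0$, we may also replace $\phi_j^2$ by $e^{\hat s_t(x_j)}$.

*Part ii.* Write $\approx$ for equality up to a negligible error in $L^1$. By (3), the mean of $u^{t+1}_{i,S}$ given $\mathcal G_{S'}$ is
$$\approx\frac{\lambda z_i}{\alpha}\sum_jz_j\frac{v_iv_j(v_iv_j\phi_j-\beta_{ij})}{\sigma_{ij}^2}+\frac{\sqrt\lambda}{n}\sum_j\frac{v_iv_j\phi_j-\hat b(x_i)^\top x_j}{\sigma_{ij}^2}\,(\xi_i^\top x_j+\xi_j^\top x_i).$$
Make the replacements above, and extend the sums to all of $M$ at negligible cost. By (2), the first term is
$$\approx\lambda z_i\Big(\widehat Ke^{\hat s_t}(x_i)-\frac{\hat q(x_i)}{m+1}\Big)=z_i\hat s_{t+1}(x_i).$$
In the second term we may replace every $\phi_j$ by $1$, because $|\mathcal C|/n$ is negligible. The coefficient of $\xi_i$ is then exactly zero, by the definition of $\hat b$. The terms containing $\xi_j$ have a negligible sum by (2).

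Similarly, by (3) and (1), the conditional variance is
$$\approx\frac\lambda n\sum_j\frac{(v_iv_j\phi_j-\beta_{ij})^2+m\beta_{ij}^2}{\sigma_{ij}^2}\approx\lambda\big(\widehat K(e^{\hat s_t}-1)+\hat h_m\big)(x_i)=\hat s_{t+1}(x_i).$$
The summands in (4) are conditionally independent and of size $O(N^{-1/2}\log n)$. Fact A now proves part ii at $t+1$. ∎

#### 5.1.3 A spectral step

Call $\widehat{\mathcal C}\subset M\cup Q$ a *seed* if $|\widehat{\mathcal C}|\le C\alpha$ and $|\widehat{\mathcal C}\cap\mathcal C|\ge c\alpha$. For $B\subset M\cup Q$, define matrices indexed by $B$:
$$\mathbf K_{ij}=\lambda\widehat K(x_i,x_j)/n,\qquad \boldsymbol\Sigma_{ij}=z_iz_j\mathbf K_{ij}/\rho .$$

**Lemma 3.** *Fix constants $\tau,\delta>0$ and a set $B$ with $\tau^2\|\mathbf K\|\le1-\delta$ and $\tau\|\boldsymbol\Sigma\|\ge1+\delta$. From the edges of $A^0$ inside $B$, one can w.h.p. compute a seed in time $n^{2+o(1)}$.*

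*Proof.* Put $w_{ij}=\sqrt\lambda\,v_iv_j/\sigma_{ij}^2$ and $\mathbf Y=(w_{ij}Y^0_{ij})_{i,j\in B}$, with zero diagonal. Define $\boldsymbol\Phi\succeq0$ by
$$\psi^\top\boldsymbol\Phi\psi=\log^3n\sum_{i\in B}\Big|\frac1n\sum_{j\in B}w_{ij}\psi_jx_j\Big|^2 .$$
Its entries are $O(n^{-1}\log^3n)$. The algorithm uses
$$\mathbf H=\tau\mathbf Y-\tau^2\operatorname{diag}(\mathbf K\mathbf 1)-\boldsymbol\Phi .$$

Let $\mathbf W$ be $\mathbf Y-\mathbb E\mathbf Y$ with its $\mathcal C\times\mathcal C$ block set to zero. By (3) and the matrix Bernstein inequality, the removed block has norm $o(1)$ w.h.p. The matrix $\widetilde{\mathbf K}_{ij}=\mathbb E\mathbf W_{ij}^2$ has entries $O(1/n)$, and the absolute row sums of $\widetilde{\mathbf K}-\mathbf K$ are $o(1)$.

By (3), $\mathbb E\mathbf Y$ is within $o(1)$ in norm of $\boldsymbol\Sigma+\boldsymbol\Xi+\boldsymbol\Xi^\top$, where $\boldsymbol\Xi_{ij}=w_{ij}\xi_i^\top x_j/n$. For unit $\psi$, Cauchy–Schwarz gives
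$$2\tau|\psi^\top\boldsymbol\Xi\psi|\le2\tau\sqrt{\psi^\top\boldsymbol\Phi\psi/\log n}\le\psi^\top\boldsymbol\Phi\psi+o(1).$$
With $\mathbf H_0=\tau\mathbf W-\tau^2\operatorname{diag}(\widetilde{\mathbf K}\mathbf 1)$, we obtain
$$\mathbf H_0+\tau\boldsymbol\Sigma-2\boldsymbol\Phi-o(1)\mathbf I\ \preceq\ \mathbf H\ \preceq\ \mathbf H_0+\tau\boldsymbol\Sigma+o(1)\mathbf I. \tag{5}$$
Taking $\mathbf Z=\mathbf I$ in Fact B shows that $\lambda_{\max}(\mathbf H_0)\le1+o(1)$ w.h.p.

We next show that $\lambda_{\max}(\mathbf H)\ge1+\eta-o(1)$ w.h.p., for a small constant $\eta>0$. By (5) and Fact B, it suffices to rule out any $\mathbf Z\succ0$ with
$$\mathbf Z^{-1}+\tau\boldsymbol\Sigma-2\boldsymbol\Phi-\tau^2\operatorname{diag}(\widetilde{\mathbf K}\mathbf 1)+\tau^2\,\mathbb E\,\mathbf{WZW}\preceq(1+\eta)\mathbf I. \tag{6}$$
The matrix $\mathbb E\,\mathbf{WZW}$ has diagonal entries $\sum_k\widetilde{\mathbf K}_{ik}\mathbf Z_{kk}$ and off-diagonal entries $\widetilde{\mathbf K}_{ij}\mathbf Z_{ji}$. Put $g_i=1-\mathbf Z_{ii}$. Since $(\mathbf Z^{-1})_{ii}\ge1/\mathbf Z_{ii}\ge1+g_i$, the diagonal of (6) gives
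$$(\mathbf I-\tau^2\widetilde{\mathbf K})g\le2\eta\mathbf 1\quad\text{entrywise.}$$
The matrix $\sum_{r\ge0}(\tau^2\widetilde{\mathbf K})^r$ is nonnegative. It has bounded row sums, because for $r\ge1$,
$$\|(\tau^2\widetilde{\mathbf K})^r\mathbf 1\|_\infty\le Cn^{-1/2}\,|(\tau^2\widetilde{\mathbf K})^{r-1}\mathbf 1|\le C(1-\delta/2)^{r-1}.$$
Hence $g\le C\eta\mathbf 1$, with $C$ independent of $\eta$.

Now test (6) against the top unit eigenvector of $\boldsymbol\Sigma$, which is supported on $\mathcal C$. The term $\mathbf Z^{-1}$ contributes a nonnegative amount, and $\boldsymbol\Phi$ contributes $O(\rho\log^3n)$. The off-diagonal part of $\mathbb E\,\mathbf{WZW}$ contributes zero. Thus $1+\delta-C\eta-o(1)\le1+\eta$, which is false for small $\eta$.

We have $\|\mathbf H\|=O(\log^3n)$, and multiplication by $\mathbf H$ costs $O(n^2)$. So polylogarithmically many shifted power iterations from a random start give, w.h.p., a unit $\psi$ with $\psi^\top\mathbf H\psi\ge1+\eta/2$. By (5), $\tau\psi^\top\boldsymbol\Sigma\psi\ge\eta/3$. The entries of $\boldsymbol\Sigma$ are $O(1/\alpha)$, so $\sum_{i\in\mathcal C}|\psi_i|\ge c_1\sqrt\alpha$ for a constant $c_1>0$.

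Output $\widehat{\mathcal C}=\{i:|\psi_i|\ge c_1/(4\sqrt\alpha)\}$, which has at most $16\alpha/c_1^2$ elements. Since $|\mathcal C|\le2\alpha$, we have $\sum_{i\in\widehat{\mathcal C}\cap\mathcal C}|\psi_i|\ge c_1\sqrt\alpha/2$. Cauchy–Schwarz gives $|\widehat{\mathcal C}\cap\mathcal C|\ge c_1^2\alpha/4$. ∎

#### 5.1.4 Exact recovery

*A seed when $h_m\equiv0$ on $\mathcal X$.* Appendix 5.4 shows that $\lambda_m=1/\|K\|$ in this case. Take $B=M$. By (2), both $\widehat F$ and $\alpha^{-1}\sum_{j\in M\cap\mathcal C}\delta_{x_j}$ converge weakly to $(1-3\epsilon)F$. Approximating $K$ uniformly by step kernels shows that $\|\mathbf K\|$ and $\|\boldsymbol\Sigma\|$ both converge to $\lambda'\|K\|>1$. Lemma 3 applies with $\tau=(\lambda'\|K\|)^{-3/4}$.

*A seed when $h_m\not\equiv0$.* For each $t$, the function $\hat s_t$ converges uniformly on $\mathcal X'$ to $s_t$, where $s_0=0$ and $s_{t+1}=\lambda'\mathcal T_ms_t$. This sequence is increasing in $t$, and $s_2>0$.

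If $\int e^{s_t}dF$ stayed bounded, the $s_t$ would be bounded and equicontinuous. Their limit would be a positive continuous solution of $s=\lambda'\mathcal T_ms$, contradicting $\lambda'>\lambda_m$. Since $K$ is bounded below, it follows that $\min_{\mathcal X'}s_t\to\infty$.

Given a large constant $s_*$, fix $T$ with $\hat s_T\ge s_*$ for all large $n$, and put
$$B=\{i\in Q:\ u^T_{i,\emptyset}>\hat s_T(x_i)/2\}.$$
Given $\mathcal G_\emptyset$, the events $\{i\in B\}$ are independent. By Chebyshev's inequality, the conditional probability that $\mathbb 1_{i\in B}\ne z_i$ is at most $16/s_*$ plus the $W_1$ distance in Lemma 2. Hence w.h.p. at most a fraction $17/s_*$ of each of $Q\cap\mathcal C$ and $Q\setminus\mathcal C$ is misclassified. In particular, $|B|\le17n/s_*$ and $|B\cap\mathcal C|\ge\epsilon\alpha/2$.

It follows that $\|\boldsymbol\Sigma\|\ge c\epsilon$ and $\|\mathbf K\|\le C/s_*$, with $c,C$ independent of $s_*$. Take $\tau=2/(c\epsilon)$ and then take $s_*$ large. The set $B$ is independent of the edges inside $Q$, so Lemma 3 gives a seed.

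*Voting.* The seed is independent of the edges between $I$ and $M\cup Q$. For $i\in I$, equation (3) shows that $\sum_{j\in\widehat{\mathcal C}}Y^0_{ij}$ has mean $z_i\Theta(1)+O(n^{-c})$ and variance $O(n^{-c})$. Its terms are bounded by $N^{-1/2}$. By Bernstein's inequality and a union bound, w.h.p. the sum exceeds $1/\log n$ exactly for $i\in I\cap\mathcal C$.

Finally, subspace iteration computes the pilot embedding to any inverse polynomial accuracy in time $O(n^2\log n)$. The total running time is $n^{2+o(1)}$. ∎

### 5.2 Proof of Theorem 2

Since $\lambda<\lambda_m$, we can choose $\delta_0>0$ and a positive Lipschitz function $s$ such that, after shrinking $\mathcal X'$,
$$s\ge\lambda\mathcal T_ms+\delta_0\quad\text{on }\mathcal X'. \tag{7}$$
Small constants $\delta,\epsilon\in(0,1)$ will be chosen at the end. Let $D$ be the degree of $f$. We may assume that $f$ is multilinear and that $D\ge1$.

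#### 5.2.1 Revealing displaced positions

Extend $b$ from $\mathcal X'$ to a smooth, compactly supported vector field, and put
$$\Psi(x)=x+\sqrt{\lambda/N}\ \frac{b(x)}{m+1}.$$
For large $n$ this is a diffeomorphism within $O(N^{-1/2})$ of the identity in $C^1$.

Let $\mu_i$ be the law of $X_i$, and let $\Psi\mu_i$ be its image. Then $\max_i d_{TV}(\mu_i,\Psi\mu_i)\to0$. In case (a), this follows by approximating the density in $L^1$ by a continuous one. In case (b), the Jacobian is $1+o(1)$, and the image of the ball contains the concentric ball of radius $t_n-O(N^{-1/2})$.

Put $\mu_i^*=(1-\epsilon)(\mu_i\wedge\Psi\mu_i)$. Independently for each vertex, generate a point $x_i$ and a mark as follows.

- If $z_i=0$, set $x_i=X_i$, and mark $i$ *regular* with probability $\frac{d\mu_i^*}{d\mu_i}(X_i)$.
- If $z_i=1$, mark $i$ regular with probability $\frac{d\mu_i^*}{d\Psi\mu_i}(\Psi X_i)$. Set $x_i=\Psi X_i$ if $i$ is regular, and $x_i=X_i$ otherwise.

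Given the points and marks, the $z_i$ are independent. Write their odds as $r_i=\varrho_i\rho/(1-\rho)$. Also $X_i=x_i-z_i\eta_i$, where $\eta_i=x_i-\Psi^{-1}x_i$ for regular $i$, and $\eta_i=0$ otherwise.

On the event that $i$ is regular, $x_i$ has law $\mu_i^*$ under both values of $z_i$. So $\varrho_i=1$ there. On the complementary event, which has probability $\epsilon+o(1)$, the density of $x_i$ with respect to $\mu_i$ lies in $[\epsilon,1]$ if $z_i=0$. If $z_i=1$, it equals $\epsilon+(1-\epsilon)\Delta_i$, where $0\le\Delta_i\le1$ and $\int\Delta_i\,d\mu_i=o(1)$. Hence $\varrho_i\le1/\epsilon$ and $\varrho_i^2\le1+3\Delta_i(x_i)/\epsilon^2$.

By Hoeffding's inequality, with probability $1-e^{-cn}$,
$$\sum_{j\text{ irregular}}(1+\varrho_j^2)\le3\epsilon n,\qquad W_1\Big(\frac1n\sum_j\delta_{x_j},F\Big)\le\epsilon . \tag{8}$$
The exceptional event contributes at most $e^{-cn/2}(\mathbb Ef^2)^{1/2}$ to $|\mathbb Ez_1f|$. It therefore suffices to prove the first inequality of the theorem conditionally on points and marks that satisfy (8). All expectations below are conditional in this way.

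An *edge* $e$ now means a pair $\{i,j\}$ together with a graph index $l\in\{0,\dots,m\}$. Given $z$, its probability is
$$p_e(z)=p_e(0)-g_{ij}z_i-g_{ji}z_j+a_ez_iz_j,$$
where
$$g_{ij}=\nu\eta_i^\top x_j,\qquad a_e=\nu\eta_i^\top\eta_j+\mathbb 1_{l=0}\,\theta\big(v(x_i)v(x_j)+o(1)\big).$$
Let $\omega_e$ be the minimum of $p_e(z)(1-p_e(z))$ over $z$ with $z_iz_j=0$. It does not depend on $l$, and it equals $(1+o(1))\nu\sigma^2(x_i,x_j)$. Put $\bar a_e=a_e/\sqrt{\omega_e}$ and $\bar g_{ij}=g_{ij}/\sqrt{\omega_e}$. Uniformly over edges,
$$\begin{aligned}
\rho\,\bar a_e&=\sqrt{\lambda/n}\,\Big(\mathbb 1_{l=0}\frac{v(x_i)v(x_j)}{\sigma(x_i,x_j)}+o(1)\Big),\\
\bar g_{ij}&=\sqrt{\lambda/n}\,\Big(\mathbb 1_{i\text{ regular}}\frac{\beta(x_i,x_j)}{\sigma(x_i,x_j)}+o(1)\Big).
\end{aligned}\tag{9}$$

#### 5.2.2 A dual certificate

A *cluster* is a connected edge set $G$ whose vertex set $[G]$ contains vertex $1$. We include $G=\emptyset$, with $[G]=\{1\}$. For an edge $e$ on $\{i,j\}$, put
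$$\bar g_e(G)=-\bar g_{ij}\mathbb 1_{i\in[G]}-\bar g_{ji}\mathbb 1_{j\in[G]}.$$
For an edge set $H$, define
$$U_H(z)=\sum_{\text{clusters }G\subset H}\ \prod_{i\in[G]}r_i(1-z_i)\prod_{e\in G}\bar a_e\prod_{e\in H\setminus G}\bar g_e(G). \tag{10}$$

**Lemma 4.** $(\mathbb Ez_1f)^2\le\mathbb Ef^2\cdot\sum_{|H|\le D}\mathbb EU_H^2$.

*Proof.* Identify $z$ with its support $Z$. By multilinearity, $\mathbb E[f\mid z]=f(p(Z))$. Translating coordinate $e$ by $t$ acts on multilinear polynomials as $1+t\partial_e$. Put $\Gamma_i=\prod_{e\ni i}(1-g_{ij}\partial_e)$, where $j$ is the other end of $e$. Then
$$f(p(Z))=\Big(\prod_{i\in Z}\Gamma_i\prod_{e\text{ inside }Z}(1+a_e\partial_e)\,f\Big)(p(\emptyset)).$$
Suppose $1\in Z$. Expand the second product, and group its terms by the component $G$ of vertex $1$. The remaining edges form an arbitrary set inside $Z\setminus[G]$. Therefore
$$f(p(Z))=\sum_{G:[G]\subset Z}(\mathcal D_Gf)\big(p(Z\setminus[G])\big),\qquad \mathcal D_G=\prod_{e\in G}a_e\partial_e\prod_{i\in[G]}\Gamma_i .$$
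Since $\mathbb P(Z)=\mathbb P(Z\setminus[G])\prod_{i\in[G]}r_i$, summing over $Z\ni1$ gives
$$\mathbb Ez_1f=\sum_G\mathbb E\Big[(\mathcal D_Gf)(p(z))\prod_{i\in[G]}r_i(1-z_i)\Big]=\sum_{|H|\le D}\mathbb E\Big[U_H(z)\,\partial_Hf(p(z))\prod_{e\in H}\sqrt{\omega_e}\Big].$$
Here $\partial_H=\prod_{e\in H}\partial_e$, and we used $\partial_e^2f=0$.

If $U_H(z)\ne0$, then every edge of $H$ has an end at which $z$ vanishes. In that case $\omega_e\le p_e(z)(1-p_e(z))$ for all $e\in H$. Orthogonal expansion under the product law given $z$ yields
$$\mathbb E[f^2\mid z]=\sum_H\big(\partial_Hf(p(z))\big)^2\prod_{e\in H}p_e(z)(1-p_e(z)).$$
The lemma follows from Cauchy–Schwarz. ∎

#### 5.2.3 Bounding Eq. (10)

Only sets $H$ that are themselves clusters contribute. Call $j\ne1$ a *leaf* of $H$ if it lies in exactly one edge $e$ of $H$, and call the other end $i$ of $e$ its *parent*. Let $H^\circ$ be $H$ with the leaf edges removed.

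In any nonzero term of (10), each parent $i$ belongs to $[G]$. The leaf $j$ contributes $\bar a_er_j(1-z_j)$ if $e\in G$, and $-\bar g_{ij}$ otherwise. These choices are unconstrained, so
$$U_H=\prod_{\text{leaves }j}\big(\bar a_er_j(1-z_j)-\bar g_{ij}\big)\ \sum_G\ \prod_{i\in[G]}r_i(1-z_i)\prod_{e\in G}\bar a_e\prod_{e\in H^\circ\setminus G}\bar g_e(G).$$
The sum is over clusters $G\subset H^\circ$ such that $[G]$ contains every parent and meets every edge of $H^\circ$. The cancellation in the leaf factors is what produces $h_m$.

For an edge $e$ on $\{i,j\}$, put
$$\ell_{i,e}=\mathbb E\big(\bar a_er_j(1-z_j)-\bar g_{ij}\big)^2,\qquad\Lambda_i=\sum_{e\ni i}\ell_{i,e}.$$
Apply Cauchy–Schwarz to the sum over $G$ with weights $\delta^{|H^\circ\setminus G|}$, whose total is at most $(1+\delta)^{|H^\circ|}$. Using independence of the $z_j$ at the leaves, we get
$$\mathbb EU_H^2\le(1+\delta)^{|H^\circ|}\prod_{\text{leaves}}\ell_{i,e}\ \sum_G\ \prod_{i\in[G]}r_i^2\prod_{e\in G}\bar a_e^2\prod_{e\in H^\circ\setminus G}\frac{\bar g_e(G)^2}{\delta}. \tag{11}$$

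For each $G$, fix a spanning tree $\mathsf T$ rooted at $1$. Call the edges of $H^\circ\setminus\mathsf T$ *extra*, and call a childless non-root vertex of $\mathsf T$ a *tip*. A tip is not a leaf of $H$, so it is the parent of a leaf or it meets an extra edge. We therefore only increase (11) if we multiply by $\delta^{-2}$ for each extra edge, and by $\delta$ for each tip that has no leaf attached.

Fix $\mathsf T$, with $k\le D+1$ vertices. We sum over the rest of $(H,G)$, dropping compatibility constraints.

1. *Leaves.* Those attached to $i$ contribute at most $y_i:=e^{\Lambda_i}$ if $i$ is not a tip, and at most $y_i:=e^{\Lambda_i}-1+\delta$ if it is.

2. *Extra edges inside $[\mathsf T]$.* By (9), each has weight at most $C_\delta n/\alpha^2$, whether or not it lies in $G$. Together they contribute at most $\exp(C_\delta k^2n/\alpha^2)$.

3. *Vertices of $H^\circ$ outside $[\mathsf T]$.* Such a vertex is neither a leaf nor a parent. So it has at least two edges, all extra and all joining it to $[\mathsf T]$. Each has weight at most $C_\delta/n$. As $k=o(n)$, these vertices contribute at most $(1+C_\delta k^2/n^2)^n\le\exp(C_\delta k^2/n)$.

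We have $k\le2D\le2c\alpha^2/n$. Choosing $c=c(\delta)$ small makes the product of the last two contributions at most $(1+\delta)^k$. Put
$$\kappa_{ij}=(1+\delta)^2r_j^2\sum_{e\text{ on }\{i,j\}}\bar a_e^2 .$$
Summing over the graph indices of the tree edges, we obtain
$$\sum_{|H|\le D}\mathbb EU_H^2\le(1+\delta)\,r_1^2\sum_{\mathsf T}\ \prod_{(i\to j)\in\mathsf T}\kappa_{ij}\prod_{i\in[\mathsf T]}y_i , \tag{12}$$
where $\mathsf T$ now ranges over trees on subsets of $[n]$, oriented away from the root $1$.

#### 5.2.4 Summing over trees

Let $s^*=1+\lambda\max_{\mathcal X'}Ke^s$. Put $s_i=s(x_i)$ for regular $i$, and $s_i=s^*$ otherwise. We claim that, for all $i$,
$$\Lambda_i+\sum_{j\ne i}\kappa_{ij}(e^{s_j}-1+\delta)\le s_i . \tag{13}$$

By (8) and (9), the irregular $j$ contribute at most $C\epsilon e^{s^*}$ to the left side. For regular $j$, we have $\ell_{i,e}\le(\bar a_er_j-\bar g_{ij})^2+\rho\bar g_{ij}^2$. If $i$ is regular, then (1), (8) and (9) bound the contribution of the regular $j$ by
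$$\lambda h_m(x_i)+\lambda K(e^s-1)(x_i)+C(\delta+\epsilon)+o(1).$$
If $i$ is irregular, the same bound holds with $K1$ in place of $h_m$. These constants $C$ do not depend on $\delta$ or $\epsilon$. For small $\delta$ and $\epsilon$, claim (13) follows from (7) and the choice of $s^*$.

By induction on depth, the total weight in (12) of the subtrees hanging from a non-root vertex $i$ is at most $e^{s_i}-1+\delta$. Indeed, the induction hypothesis bounds it by
$$e^{\Lambda_i}\prod_{j\ne i}\big(1+\kappa_{ij}(e^{s_j}-1+\delta)\big)-1+\delta,$$
and (13) applies. The same calculation at the root bounds the sum in (12) by $e^{s_1}$.

Since $r_1\le2\rho/\epsilon$, Lemma 4 gives $(\mathbb Ez_1f)^2\le C\rho^2\,\mathbb Ef^2$. After removing the conditioning, the bound on the mean squared error follows by expanding $\mathbb E(f-z_1)^2$ and minimizing over $\mathbb Ef^2$. ∎

### 5.3 Proof of Theorem 3

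Use the partition and pilot embedding of Appendix 5.1 with $\epsilon=1/10$. Among sets $B\subset M$ of size $\lfloor\alpha/2\rfloor$, let $\widehat{\mathcal C}$ maximize $\sum_{i<j\in B}Y^0_{ij}$.

By (3), this sum has mean $\Theta(|B\cap\mathcal C|^2/\alpha)+o(\alpha)$ and variance $O(\alpha n^{-c})$. There are at most $n^\alpha$ choices of $B$. By Bernstein's inequality, w.h.p. all the sums deviate from their means by
$$O\big(\alpha\sqrt{n^{-c}\log n}+\alpha N^{-1/2}\log n\big)=o(\alpha).$$
Some choice of $B$ lies inside $\mathcal C$, so the maximizer is a seed. The voting step of Appendix 5.1.4 completes the proof. ∎

### 5.4 Proof of Theorem 4

Call $(\lambda,s)$ *feasible for $m$* if $s$ is positive and continuous and $s\ge\lambda\mathcal T_ms$. Taking $s\equiv1$ shows that $\lambda_m\ge\lambda_\infty>0$. Also $q>0$ on $\mathcal X$, because $x^\top J(x)b(x)>0$.

Let $(\lambda,s)$ be feasible with $\lambda\ge\lambda_\infty/2$. Then $\int s\,dF\ge c\lambda\int(e^s-1)\,dF$. This bounds $\lambda$, and with Jensen's inequality it bounds $\int s\,dF$ and $\int e^s\,dF$. Replacing $s$ by $\lambda\mathcal T_ms$ preserves feasibility, so we may assume that $s\le C$.

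*Part i.* For such an $s$ that is feasible for $m+1$,
$$\mathcal T_ms=\mathcal T_{m+1}s-\frac{q}{(m+1)(m+2)}\le(1-c)\,\mathcal T_{m+1}s .$$
Hence $\lambda_m>\lambda_{m+1}$.

Let $\varphi$ be the top eigenfunction of $K$. It is positive and continuous because the kernel is. Feasibility implies $s\ge\lambda(Ks+h_m)$, so
$$(1-\lambda\|K\|)\langle\varphi,s\rangle\ge\lambda\langle\varphi,h_m\rangle .$$
Thus $\lambda_m\le1/\|K\|$. Since $s\le C$, the inequality is strict unless $h_m\equiv0$. If $h_m\equiv0$, taking $s=t\varphi$ with $t\downarrow0$ gives equality. By (1) and the least squares property of $b$, we have $h_0\equiv0$ exactly when $v$ is linear on $\mathcal X$.

*Part ii.* Since $q\le K1\le Ke^s$, we have $\mathcal T_ms\ge\frac m{m+1}\mathcal T_\infty s$.

*Unboundedness of $\lambda_0/\lambda_1$.* Let $F=(1-t^2)\delta_x+t^2\delta_y$, with $x=(1/2,0)$ and $y=(t,t)$. As $t\to0$,
$$K(x,x)=\Theta(1),\qquad K(x,y)=\Theta(t^{-1}),\qquad K(y,y)=\Theta(t^{-2}).$$
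Thus $\|K\|=O(1)$. The atoms are linearly independent, so $\lambda_0=1/\|K\|\ge c$.

If $(\lambda,s)$ is feasible for $m=1$, then $s\ge\frac\lambda2Ke^s$. This gives both $s(y)\ge c\lambda/t$ and $s(y)\ge c\lambda e^{s(y)}$. Consequently
$$c\lambda\le s(y)e^{-s(y)}\le\frac2{s(y)}\le\frac{2t}{c\lambda}.$$
Hence $\lambda_1=O(\sqrt t)$, and $\lambda_0/\lambda_1\to\infty$. ∎
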